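# Aggregate Play in Strategic Interaction on Networks with Substitutability at Least One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

In their study of the network game of Bramoullé, Kranton and D'Amours [3], Chadha and Kulkarni [6] showed that aggregate play is maximized by an equilibrium supported on independent cliques. They require the substitutability factor $\delta$ to exceed a threshold that tends to $1$ with the independence number. Later work lowers this threshold to $(\sqrt5-1)/2$, below which cliques no longer suffice.

We treat every network and every $\delta\in[\frac12,1)$. Some aggregate play maximizing equilibrium, and every one if $\delta>\frac12$, has a support whose components are single nodes, odd cycles and line graphs of trees with all leaves at even distances. This statement fails for each $\delta<\frac12$. We deduce that for $\delta\in[\frac12,1)$ independent cliques determine the maximum aggregate play within a factor of at most $15/14$, and we find the best possible factor at each such $\delta$. We also obtain exact formulae, for all networks when $1/(2\cos\frac\pi7)\le\delta<1$ and for triangle-free networks when $\frac12\le\delta<1$.

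## 1 Introduction

When effort is a local public good, an agent works less if its neighbours work more. Bramoullé and Kranton [2] modelled this as a game on a network. In the extension [3], a neighbour's effort is worth a fraction $\delta$ of one's own. These games can have exponentially many equilibria, so it is useful to read the largest equilibrium effort, the *maximum aggregate play*, directly from the network.

Measure effort in units of what an isolated agent would exert. For $\delta=1$, Pandit and Kulkarni [13] proved that the maximum aggregate play is the independence number $\alpha(G)$. The main theorem of [6] covers $\delta\ge\eta(G)$, where $\eta(G)$ depends on the network. It says that the maximum is attained on independent cliques and lies between $\alpha(G)$ and $\alpha(G)+1+\frac1{\alpha(G)-1}$. Since $\eta(G)\geq 1-2/\alpha(G)$, for a fixed $\delta$ it applies only to networks of bounded independence number. The companion paper [7] asks what the maximizers look like for smaller $\delta$.

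The answer is known down to $1/\varphi=(\sqrt5-1)/2$. Martin and Riasanovsky [11, Lemma 23], working on edit distance, studied an equivalent quadratic program with $\delta=p/(1-p)$. Their result implies that independent cliques are optimal for $\delta\ge1/\varphi$. For $\delta>\frac12$ they show that components of bounded size are nearly optimal [11, Lemma 31]. Misiak and Dziubiński [12] proved that stable equilibria are supported on independent cliques for $\delta>1/\varphi$, and described the stable equilibria at smaller $\delta$ when the network is a path.

We go below $1/\varphi$ on arbitrary networks. Our central result, Theorem 3.1, is that for $\frac12<\delta<1$ the active agents of a maximizing equilibrium form single nodes, odd cycles and line graphs of trees whose leaves are at even distances. At $\delta=\frac12$ this holds for at least one maximizer, and below $\frac12$ it is false.

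Theorem 3.2 turns this structure into a bound. Let $\alpha_\delta(G)$ be the largest total play of a family of independent cliques, each playing in isolation. For $\frac12\le\delta<1$, the maximum aggregate play lies between $\alpha_\delta(G)$ and $\rho(\delta)\alpha_\delta(G)$, where
$$
\rho(\delta)=\max\left\{1,\ \frac{5(1+\delta)}{(1+2\delta)(3+\delta)}\right\}\le\frac{15}{14}. \tag{1}
$$
The pentagon attains the upper bound at every such $\delta$. For $\delta\geq\eta(G)$ this recovers the main theorem of [6].

At the single value $\delta=\frac12$, our quadratic program is the one behind Turán problems for multigraphs of multiplicity two. Its optimal matrices were analysed by Brown, Erdős and Simonovits [4] and by Sidorenko [14], and we claim no novelty for the structural statement at that endpoint. The case $\delta>\frac12$ does not reduce to it, as Example 3.2 shows. We use the root lattice method of [5, 9] for graphs with least eigenvalue greater than $-2$. The new step is to show that, on the whole interval, positivity of effort excludes most of the graphs that this method allows.

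### 1.1 Organisation of the paper

Section 2 sets up the game and collects earlier results. Section 3 treats general networks, and Section 4 treats trees and other triangle-free networks. Section 5 concludes. The longer proofs are in the appendix.

## 2 Model

Let $G$ be a finite simple graph with node set $V$, adjacency matrix $A$, independence number $\alpha=\alpha(G)$ and clique number $\omega=\omega(G)$. For $U\subseteq V$, we write $G[U]$ for the induced subgraph, $A_U$ for the principal submatrix and $\mathbf 1_U$ for the characteristic vector. The all-ones vector is $\mathbf e$, the support of $x$ is $\sigma(x)$, and $x(U)=\sum_{i\in U}x_i$.

The path, cycle and complete graph on $m$ nodes are $P_m$, $C_m$ and $K_m$. Disjoint cliques are *independent* if no edge joins two of them. The *line graph* $L(R)$ has the edges of $R$ as nodes, two being adjacent when they share an end. An *even tree* is a tree with at least two edges in which any two leaves are at even distance. Stars are even trees, and their line graphs are cliques.

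Agent $i$ chooses $x_i\ge0$ and receives $b(x_i+\delta\sum_ja_{ij}x_j)-cx_i$. Here $0<\delta<1$, and $b$ is differentiable, increasing and strictly concave with $b'(e^*)=c$ for some $e^*>0$. We choose units so that $e^*=1$. The largest value of $\mathbf e^\top x$ over Nash equilibria is denoted by $E^*(\delta,G)$.

### 2.1 Characterization of Nash equilibria of the game

The best response of $i$ is $\max\{0,1-\delta\sum_ja_{ij}x_j\}$. Hence $x$ is an equilibrium exactly when
$$
x\ge0,\qquad (I+\delta A)x\ge\mathbf e,\qquad x^\top\big((I+\delta A)x-\mathbf e\big)=0. \tag{2}
$$
We call an equilibrium *internally stable* if $I+\delta A_{\sigma(x)}$ is positive definite, and *internally semistable* if it is positive semidefinite. When all inactive agents satisfy the second inequality in (2) strictly, internal stability is equivalent to stability under best-response dynamics [3], [12, Theorem 3].

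The next lemma is the potential function argument of [3]. Put
$$\Phi(x)=2\mathbf e^\top x-x^\top(I+\delta A)x.$$

**Lemma 2.1.**

(a) $E^*(\delta,G)=\max_{x\ge0}\Phi(x)$, and the maximizers of $\Phi$ are the aggregate play maximizing equilibria.

(b) All these maximizers are internally semistable, and at least one is internally stable.

(c) If $x\geq0$ vanishes outside $U$ and $(I+\delta A_U)x_U=\mathbf e$, then $\mathbf e^\top x\le E^*(\delta,G)$. If equality holds, $x$ is an equilibrium.

*Proof.* The maximum exists because $\Phi(x)\le2\mathbf e^\top x-\|x\|^2$ for $x\ge0$. Its first-order conditions are (2), and under (2) we have $\Phi(x)=\mathbf e^\top x$. This proves (a). Part (c) follows because $\Phi(x)=\mathbf e^\top x$ there too.

The second-order condition gives semistability. Take a maximizer of minimal support. If $I+\delta A_{\sigma(x)}$ had a nonzero null vector, $\Phi$ would be constant along it, and we could move until a positive coordinate vanished. So this maximizer is internally stable. ∎

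### 2.2 The game with $\delta$ close to 1

In an isolated clique of size $k$, each agent plays $1/(1+(k-1)\delta)$. We therefore define
$$
\alpha_\delta(G)=\max_{\mathcal K}\ \sum_{C\in\mathcal K}\frac{|C|}{1+(|C|-1)\delta},
$$
where $\mathcal K$ ranges over the families of independent cliques of $G$. The theorem we improve is the following.

**Theorem 2.2** (Chadha and Kulkarni [6]). Let $\alpha,\omega\ge2$ and
$$
\delta\ge\eta(G)=\max\left\{\frac{\omega-3+\sqrt{(\omega-3)^2+4(\omega-1)}}{2(\omega-1)},\ 1-\frac{\omega}{\alpha(\omega-1)}\right\}.
$$
Then an equilibrium supported on $\alpha$ independent cliques maximizes aggregate play, and $\alpha\le E^*(\delta,G)\le\alpha+1+\frac1{\alpha-1}$.

The first term in $\eta(G)$ is always at least $1/\varphi$.

### 2.3 Results on root lattices

We use Witt's classification and some standard facts about the lattices in it [8, Chapter 4].

**Theorem 2.3.** A positive definite integral lattice generated by vectors of squared length $2$ is an orthogonal sum of lattices $\mathsf A_n,\mathsf D_n,\mathsf E_6,\mathsf E_7,\mathsf E_8$. Moreover:

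- Each of $\mathsf A_n$ and $\mathsf D_n$ is a sublattice of some $\mathbb Z^m$.
- The determinants of $\mathsf E_6,\mathsf E_7,\mathsf E_8$ are $3,2,1$.
- A vector that lies in the dual lattice of $\mathsf E_6$ but not in $\mathsf E_6$ has squared length in $\{\frac43,\frac{10}3,\frac{16}3,\dots\}$.

## 3 Aggregate play

We first describe the maximizing equilibria, and then use the description to bound and compute $E^*$.

### 3.1 Structure of maximizing equilibria

**Example 3.1.** Both $P_4$ and $C_5$ have least eigenvalue $-\varphi$. For $\delta<1/\varphi$ the function $\Phi$ is strictly concave on these networks, so the equilibrium is unique. On $P_4$ it is $(1,1-\delta,1-\delta,1)/(1+\delta-\delta^2)$, and on $C_5$ everyone plays $1/(1+2\delta)$. Neither is supported on independent cliques. The first network is the line graph of the even tree $P_5$, and the second is an odd cycle. □

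Down to $\delta=\frac12$, no other kind of component is needed.

**Theorem 3.1.** Let $G$ be any network and $\frac12\le\delta<1$. Let $x$ be an equilibrium that is internally stable, or is internally semistable with $\delta>\frac12$. Then every component of $G[\sigma(x)]$ is a single node, an odd cycle, or the line graph of an even tree.

In particular, this holds for every aggregate play maximizing equilibrium if $\delta>\frac12$, and for at least one if $\delta=\frac12$.

The constant $\frac12$ cannot be lowered. Line graphs have least eigenvalue at least $-2$. So for $\delta<\frac12$, the line graph of any regular graph has a unique equilibrium, which is internally stable and has all agents playing the same positive amount. Already $C_4$ violates the conclusion.

The next example shows that a support can occur above $\frac12$ without occurring at $\frac12$.

**Example 3.2.** Take two copies of the path $v_0v_1\cdots v_{10}$. Join $v_1$ in the first copy to $v_4$ in the second by an edge $f$. Let $G$ be the line graph of this tree, and put $M=2I+A$, which is positive definite.

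The solution $w$ of $Mw=\mathbf e$ equals $\frac1{11}(5,1,4,2,3,3,2,4,1,5)$ along each path and has $w_f=0$. Thus $f$ is inactive in the unique equilibrium at $\delta=\frac12$.

Let $w'$ vanish at $f$ and satisfy $(Mw')_g=w_g$ for all $g\ne f$. It is the same on both copies. If $y_j$ is its sum over the edges at $v_j$, then
$$(Mw')_f=(y_1+y_2)-(y_2+y_3)+(y_3+y_4)=\tfrac{1-4+2}{11}=-\tfrac1{11}.$$
Hence $(M^{-1}w)_f=\frac1{11}(M^{-1})_{ff}>0$. Since $M^{-1}w$ is the derivative of $(M-sI)^{-1}\mathbf e$ at $s=0$, every agent is active in the unique equilibrium for $\delta$ slightly above $\frac12$. □

### 3.2 Maximum aggregate play

The additive band of Theorem 2.2 cannot hold for all networks at a fixed $\delta<1$. The tree with $k$ paths of length two attached to a centre has $\alpha=k+1$, while Lemma 2.1(c) gives $E^*\ge2k/(1+\delta)$. A narrow band does hold once $\alpha$ is replaced by $\alpha_\delta$.

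**Theorem 3.2.** For every network $G$ and every $\frac12\le\delta<1$,
$$
\alpha_\delta(G)\le E^*(\delta,G)\le\rho(\delta)\,\alpha_\delta(G),
$$
with $\rho$ as in (1). For each such $\delta$, cliques attain the lower bound and $C_5$ attains the upper bound.

To recover Theorem 2.2, let $\delta\ge\eta(G)$. Then $\rho(\delta)=1$, and each clique contributes at most $\omega/(1+(\omega-1)\delta)\le\alpha/(\alpha-1)$ to $\alpha_\delta$. This gives the band. It also shows that a family of fewer than $\alpha$ cliques is worth at most $\alpha$. So some optimal family has $\alpha$ cliques, and it supports an equilibrium by Lemma 2.1(c).

On more than half of the interval $[\frac12,1/\varphi]$, the possible components can be listed explicitly. For $r\ge2$ and $k\geq1$, the *corona* $K_r\circ K_k$ is obtained from $r$ disjoint cliques of size $k+1$ by choosing one node in each and joining the chosen nodes pairwise. Define
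$$
\operatorname{val}(K_k)=\frac{k}{1+(k-1)\delta},\qquad \operatorname{val}(C_m)=\frac m{1+2\delta},
$$
$$
\operatorname{val}(K_r\circ K_k)=\frac{r\big(1-\delta+k(1+(r-2)\delta)\big)}{(1+(r-1)\delta)(1+(k-1)\delta)-k\delta^2}.
$$

**Theorem 3.3.** Let $1/(2\cos\frac\pi7)\le\delta<1$, where the lower limit is about $0.555$. For every network $G$,
$$E^*(\delta,G)=\max_U\sum_{H\text{ a component of }G[U]}\operatorname{val}(H). \tag{3}$$
Here $U$ ranges over the sets for which each component of $G[U]$ is a clique, a pentagon, or a corona $K_r\circ K_k$ with $k\le3$.

For completeness, we also record a bound in terms of $\alpha$ and $\omega$ alone. Its proof is Fajtlowicz's exchange argument [10] with weights. As we recall it, a quadratic-form version of that argument is due to Abiad, Kumar and Pragada [1], and we do not count the proposition among our new results.

**Proposition 3.4.** If $\frac1{\omega+1}\le\delta<1$, then
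$$E^*(\delta,G)\le\frac{\alpha\omega}{1+(\omega-1)\delta},$$
with equality for disjoint copies of $K_\omega$.

## 4 Aggregate play for trees and triangle-free networks

For trees with $\delta\geq\frac12$, upper and lower bounds are given in [6]. Theorem 3.1 yields the exact value, on every triangle-free network. For paths, compare the analysis in [12, Section 3.1].

Put $\psi=\arccos\frac1{2\delta}$. Call $P_m$ *admissible* if $m$ is even and $(m+1)\psi<\pi$, and in that case let
$$
\operatorname{val}(P_m)=\frac m{1+2\delta}+\frac{2\delta}{(1+2\delta)^2}\left(1+\frac{\sin\frac{(m-1)\psi}2}{\sin\frac{(m+1)\psi}2}\right).
$$
At $\psi=0$, ratios of sines are read as limits.

**Theorem 4.1.** If $G$ is triangle-free and $\frac12\le\delta<1$, then (3) holds with $U$ ranging over the sets for which each component of $G[U]$ is a single node, an odd cycle or an admissible path.

For a tree, only single nodes and admissible paths remain. For instance, $E^*(\frac12,P_4)=\frac{12}5$, whereas $\alpha_{1/2}(P_4)=\frac73$.

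## 5 Conclusion

For $\frac12\le\delta<1$, aggregate play is maximized on single nodes, odd cycles and line graphs of even trees. A planner who examines only independent cliques underestimates it by a factor of at most $\rho(\delta)$. Both the threshold in the structural statement and the factor $\rho(\delta)$ are best possible.

We have not listed explicitly the even trees that occur for $\delta<1/(2\cos\frac\pi7)$. We have also not determined the largest ratio $E^*/\alpha_\delta$ for $\delta<\frac12$.

## A Proofs

For $\frac12\le\delta<1$ we write
$$t=1/\delta\in(1,2],\qquad s=2-t\in[0,1),\qquad\theta=t-1=1-s\in(0,1].$$

### A.1 Proof of Theorem 3.1

The last sentence of the theorem follows from the rest by Lemma 2.1(b).

Let $H$ be a component of the support with at least two nodes. Restrict the equilibrium to $H$, multiply it by $\delta$, and call the result $x$ again. With $M_t=tI+A_H$ and $M_2=M_t+sI$, the hypotheses give
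$$
M_t\succeq0,\qquad M_2\succ0,\qquad M_tx=\mathbf e,\qquad 0<x_i<1/t. \tag{4}
$$
The last inequality holds because each node has an active neighbour. The aggregate play on $H$ is $t\,\mathbf e^\top x$. Put
$$w=M_2^{-1}\mathbf e,\qquad d=x-w,\qquad\text{so that}\quad M_td=sw.$$

We first show that $H$ is a line graph, and then examine the graph it comes from.

**Lemma A.1.** Some coordinate of $w$ lies in $(0,\frac12)$.

*Proof.* If $s=0$, then $w=x$ and (4) applies. Let $s>0$ and suppose no coordinate lies in $(0,\frac12)$.

Put $S=\{i:w_id_i>0\}$. Since $x>0$, every $i\in S$ has $\frac12\le w_i<x_i$. The set $S$ is independent, because adjacent $i,j\in S$ would have $tx_i+x_j>1$.

Let $d'$ be obtained from $d$ by setting the coordinates in $S$ to zero. From $M_td=sw$ and the independence of $S$,
$$
\begin{aligned}
0\le d'^\top M_td'&=s\sum_iw_id_i-2s\sum_{i\in S}w_id_i+t\sum_{i\in S}d_i^2\\
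&=s\sum_{i\notin S}w_id_i+\sum_{i\in S}d_i(tx_i-2w_i).
\end{aligned}
$$
In the last line, the terms of the first sum are nonpositive and those of the second are negative. Hence $S=\emptyset$ and $d^\top M_td=0$. Semidefiniteness gives $sw=M_td=0$, contradicting $M_2w=\mathbf e$. ∎

**Lemma A.2.** There is no family $\mathcal K$ of independent cliques in $H$ that leaves some node uncovered and satisfies
$$\sum_{C\in\mathcal K}\frac{|N_H(i)\cap C|}{|C|+1}\ge1$$
at every uncovered node $i$, where $N_H(i)$ is the set of neighbours of $i$.

*Proof.* Given such a family, let $x'$ equal $1/(|C|+\theta)$ on each $C\in\mathcal K$ and zero elsewhere. Then $M_tx'=\mathbf e+q$, where $q\geq0$ vanishes on the cliques. If $s>0$, then $q$ is positive at the uncovered nodes. Now
$$0\le(x'-x)^\top M_t(x'-x)=-x^\top q,$$
so $q=0$ and therefore $s=0$. But then $M_t$ is nonsingular, so $x'=x$, contradicting $x>0$. ∎

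**Lemma A.3.** $H=L(R)$, where $R$ is a tree or a connected graph with exactly one cycle, of odd length.

*Proof.* The matrix $M_2$ is the Gram matrix of a basis $(r_i)$ of a lattice as in Theorem 2.3. Each $r_i$ lies in one orthogonal summand, and $H$ is connected, so there is only one summand.

*Case 1: $\mathsf E_7$ or $\mathsf E_8$.* Here $\det M_2\in\{1,2\}$, so $2w$ is integral. This contradicts Lemma A.1.

*Case 2: $\mathsf E_6$.* The vector $\sum w_ir_i$ has inner product $1$ with each $r_i$, so it lies in the dual lattice. By Lemma A.1 it is not in $\mathsf E_6$. Its squared length is $\mathbf e^\top w$. Moreover,
$$\mathbf e^\top x-\mathbf e^\top w=x^\top M_td=s\|w\|^2+d^\top M_td\ge0.$$
Summing the six equations $M_tx=\mathbf e$ gives $\mathbf e^\top x<3$. Theorem 2.3 now forces $\mathbf e^\top w=\frac43$. Thus $F(v)=2\mathbf e^\top v-v^\top M_2v$ has maximum $\frac43$, attained only at $w$. We record four facts.

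- $H$ has no independent set $U$ of size three, since $F(\frac12\mathbf 1_U)=\frac32$.
- No set $U$ induces $2K_2$, that is, two independent edges. Otherwise $F(\frac13\mathbf 1_U)=\frac43$, so $w=\frac13\mathbf 1_U$. Each other node then has three neighbours in $U$, contrary to Lemma A.2.
- $H$ has no induced $C_4$, since $C_4$ has eigenvalue $-2$.
- No node $i$ is adjacent to all the others, since its equation would read $\theta x_i+\mathbf e^\top x=1$, while $\mathbf e^\top x\geq\frac43$.

So the complement $\bar H$ has no cycle of length three or four, no induced $2K_2$ and no isolated node. In particular it is connected.

A shortest cycle of length six in $\bar H$ would contain an induced $2K_2$. If $\bar H$ contained a pentagon, the sixth node would have exactly one neighbour on it. That edge and the opposite edge of the pentagon would form an induced $2K_2$. Hence $\bar H$ is a tree, and its diameter is at most three.

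Therefore $\bar H$ has an edge $pq$ such that the other four nodes are leaves attached to $p$ or $q$. We may assume that the set $W$ of those attached to $q$ has size $l\ge2$. Also $l\le3$, since $q$ is not isolated in $H$.

In $H$, the cliques $W\cup\{p\}$ and $\{q\}$ are independent, and each remaining node is adjacent to $q$ and to all of $W$. Since $\frac l{l+2}+\frac12\ge1$, this contradicts Lemma A.2.

*Case 3: $\mathsf A_n$ or $\mathsf D_n$.* Each $r_i$ has the form $\pm\mathbf 1_u\pm\mathbf 1_v$ in some $\mathbb Z^m$, and distinct basis vectors have inner product $0$ or $1$.

Suppose two of them have the same support. After changing signs of coordinates, they are $r_i=\mathbf 1_u+\mathbf 1_v$ and $r_{i'}=\mathbf 1_u-\mathbf 1_v$. Any other $r_j$ satisfies $r_j(u)\ge|r_j(v)|$, and linear independence then forces $r_j(v)=0$. So $i$ and $i'$ are nonadjacent and have the same nonempty neighbourhood $W$, whence $x_i=x_{i'}$.

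The set $W$ is a clique, since nonadjacent $j,j'\in W$ would satisfy $r_j+r_{j'}=2\mathbf 1_u=r_i+r_{i'}$. The equations at a node $j\in W$ and at $i$ now give
$$1\ge\theta x_j+x(W)+2x_i>x(W)+tx_i=1,$$
which is impossible.

The supports are therefore distinct, so two vectors that share a coordinate have the same sign there. After sign changes, every $r_i$ has the form $\mathbf 1_u+\mathbf 1_v$. The supports are then the edges of a connected simple graph $R$ with $H=L(R)$. By linear independence, $R$ has no even cycle and has at most as many edges as nodes. ∎

From now on $x$ is indexed by the edges of $R$. Let $B$ be the node–edge incidence matrix of $R$, so that $M_2=B^\top B$. Put $y=Bx$. The equations in (4) become
$$
y_u+y_v=1+sx_{uv}\qquad\text{for every edge }uv. \tag{5}
$$
When $s>0$, define $z=(2y-\mathbf e)/s$ and $Q=BB^\top-sI$. Then
$$
z_u+z_v=2x_{uv}>0,\qquad Qz=\mathbf e,\qquad z_u>1/t\iff y_u>1/t. \tag{6}
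$$
The nonzero eigenvalues of $BB^\top$ are those of $M_2$, so they are at least $s$. Hence $Q\succeq0$ if $R$ has a cycle, since $B$ is then square and nonsingular. If $R$ is a tree, $Q$ has exactly one negative eigenvalue.

A *branch at $u$* is a component $T$ of $R-u$ that is a tree and is joined to $u$ by exactly one edge.

**Lemma A.4.** Let $s>0$. Let $T$ be a branch at a node $u$ of degree at least two, attached by the edge $uv$, and suppose $Q_T\succeq0$. Then there are $\gamma_T\in[0,\theta]$ and a vector $\xi_T$ supported in $T$ such that
$$\xi_T(v)=1,\qquad Q\xi_T=\gamma_T\mathbf 1_v+\mathbf 1_u, \tag{7}$$
and one of the following holds:

(i) $\mathbf e^\top\xi_T\ge1$ and $z_u>1/t$;

(ii) $\mathbf e^\top\xi_T<0$ and $z_u<0$.

If $Q_{T\cup\{u\}}\succeq0$, then $\gamma_T>0$.

*Proof.* Equation (7) gives $\gamma_T=\xi_T^\top Q\xi_T\geq0$ and $(Q\xi_T)_u=1$. A positive semidefinite matrix annihilates every vector on which its quadratic form vanishes, so the last assertion follows from (7).

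We use induction on $|T|$. The components $T_1,\dots,T_k$ of $T-v$, where $k\ge0$, are branches at $v$. The induction hypothesis applies to them and gives $0<\gamma_{T_j}\le\theta<1$. Set
$$
\xi_T=\mathbf 1_v-\sum_j\frac{\xi_{T_j}}{\gamma_{T_j}},\qquad\gamma_T=k+\theta-\sum_j\frac1{\gamma_{T_j}}\le\theta.
$$
Since $Q_{vv}=k+\theta$, equation (7) holds.

The sign of $z_v$ forces all the $T_j$ to be of the same type. If $k=0$ or they are of type (ii), then $\mathbf e^\top\xi_T\ge1$. Otherwise $\mathbf e^\top\xi_T\le1-1/\theta<0$. By (6) and (7),
$$\mathbf e^\top\xi_T=\gamma_Tz_v+z_u=2\gamma_Tx_{uv}+(1-\gamma_T)z_u. \tag{8}$$
If this quantity is negative, then $z_u<0$ and (ii) holds.

Suppose instead that it is at least $1$ and that $z_u\le1/t$. Then $z_v>0$. Since $u$ has a second edge, $x_{uv}<y_u$, which means $z_v<1-\theta z_u$. Therefore
$$1\le\theta z_v+z_u<\theta+(1-\theta^2)z_u\le1.$$
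This contradiction proves (i). ∎

**Lemma A.5.** If $R$ contains a cycle $C$, then $R=C$.

*Proof.* If $s=0$, then (5) and the odd cycle force $y=\frac12\mathbf e$. An edge at a leaf would have value $\frac12$, contrary to (4). So $R$ has no leaf, and $R=C$.

Let $s>0$. As $Q\succeq0$, Lemma A.4 applies with $\gamma_T>0$ to every branch at a node of $C$. For $u\in C$, let $u^-$ and $u^+$ be its neighbours on $C$, and let $X_u$ be the sum of $x$ over its other edges. Put
$$\mu_u=\sum_{T\text{ at }u}\Big(\frac1{\gamma_T}-1\Big),\qquad\zeta_u=z_u-\frac1{t+2}.$$
Row $u$ of $Qz=\mathbf e$ says that $t\zeta_u+\zeta_{u^-}+\zeta_{u^+}=-2X_u$. Extend $\zeta$ to all of $R$ by
$$\zeta=\sum_{u\in C}\zeta_u\Big(\mathbf 1_u-\sum_{T\text{ at }u}\frac{\xi_T}{\gamma_T}\Big).$$
By (7), $Q$ sends the vector in parentheses to $(t-\mu_u)\mathbf 1_u+\mathbf 1_{u^-}+\mathbf 1_{u^+}$. Hence
$$0\le\zeta^\top Q\zeta=-\sum_{u\in C}\zeta_u(2X_u+\mu_u\zeta_u). \tag{9}$$

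A node with no branch contributes zero to the sum. Consider a node $u$ with a branch. If $z_u>1/t$, both factors of its term are positive. Otherwise all its branches are of type (ii). Then $\zeta_u<z_u<0$, and by (8),
$$2X_u+\mu_u\zeta_u<2X_u+\mu_uz_u=\sum_{T\text{ at }u}\frac{\mathbf e^\top\xi_T}{\gamma_T}<0.$$
Its term is again positive. So (9) shows that no node of $C$ has a branch. ∎

Call a node $u$ of $R$ *heavy* if $y_u>1/t$, and *light* otherwise.

**Lemma A.6.** If $R$ is a tree, then its leaves are light and each edge has exactly one heavy end.

*Proof.* Leaves are light by (4). No edge has two heavy ends, since (5) gives $y_u+y_v<1+s/t=2/t$. If $v$ is a leaf with neighbour $u$, then $y_u=1-\theta x_{uv}>1/t$, so $u$ is heavy.

If $s=0$, then $y$ is constant on each side of the bipartition by (5), and we are done.

Let $s>0$, and let $u$ have degree at least two. Some branch $T$ at $u$ has $Q_T\succeq0$. Otherwise two branches, which are disjoint and nonadjacent, would yield a two-dimensional space on which $Q$ is negative definite. By Lemma A.4, either $u$ is heavy or $z_u<0$. Since $z_u+z_v>0$ on every edge, an edge between two non-leaves has a heavy end. ∎

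Thus either $R$, and hence $H$, is an odd cycle, or $R$ is a tree with all its leaves on one side of the bipartition. This proves Theorem 3.1. ∎

### A.2 Proof of Theorem 3.2

The lower bound is Lemma 2.1(c), and cliques attain it. For the pentagon, $\alpha_\delta=1+\frac2{1+\delta}$ and $E^*\ge\max\{\alpha_\delta,\frac5{1+2\delta}\}=\rho(\delta)\alpha_\delta$. It remains to prove the upper bound.

Put $g(k)=k/(k+\theta)$, so that a clique of size $k$ contributes $t\,g(k)$ to $\alpha_\delta$. With $\varepsilon=\max\{0,\theta^2+\theta-1\}$, formula (1) becomes
$$\rho=1+\frac{2\varepsilon}{(3+\theta)(4+3\theta)}\ge1+\frac\varepsilon{14}. \tag{10}$$

Take an internally stable maximizer and a component $H$ of its support, with $x$ scaled as in Section A.1. Different components are nonadjacent, so it suffices to find independent cliques $\mathcal K$ in $H$ with
$$\mathbf e^\top x\le\rho\sum_{C\in\mathcal K}g(|C|).$$
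This is immediate if $H$ is a clique. By Theorem 3.1, two cases remain.

*Case 1: $H=C_{5+2j}$ with $j\geq0$.* Summing the equations gives $\mathbf e^\top x=(5+2j)/(3+\theta)$. The cycle contains one edge and $j+1$ single nodes as independent cliques. The claim follows from
$$\frac5{3+\theta}\le\rho\,\big(g(1)+g(2)\big),\qquad\frac2{3+\theta}\le g(1).$$
The first inequality is the definition of $\rho$, and the second holds because $\theta\le1$.

*Case 2: $H=L(R)$ for an even tree $R$.* We assign each light node fractionally to its heavy neighbours, and then round the assignment.

For an edge $f=ab$ with $a$ heavy and $b$ light, put $p_f=x_f/y_b\in(0,1]$. These numbers sum to $1$ at each light node. At a heavy node $a$, their sum $r_a$ exceeds $1$, because $y_b<y_a$ for every neighbour $b$.

Let $\hat g$ be the piecewise linear interpolation of $g$ between integers. We claim that
$$y_a\le\Big(1+\frac\varepsilon{24}\Big)\hat g(r_a)\qquad\text{for every heavy }a. \tag{11}$$

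Let $h(p)=p/(1-sp)$, which is convex on $[0,1]$. By (5), $1-y_a=y_b-sx_f>0$, so $h(p_f)=x_f/(1-y_a)$. Write $r_a=k+q$ with an integer $k\ge1$ and $0\le q<1$.

Over vectors with entries in $[0,1]$ and sum $r_a$, a convex function is maximized at a vertex, and a vertex has at most one fractional entry. Hence
$$\frac{y_a}{1-y_a}=\sum_{f\ni a}h(p_f)\le\frac k\theta+\frac q{1-sq}.$$
With $D_0=k+\theta$ and $D_1=\theta(k+1+\theta)$, this rearranges to
$$
\begin{aligned}
y_a&\le\frac{(1-q)D_0\,g(k)+qD_1\,g(k+1)}{(1-q)D_0+qD_1}\\
&=\hat g(r_a)+\big(g(k+1)-g(k)\big)\frac{q(1-q)(D_1-D_0)}{(1-q)D_0+qD_1}.
\end{aligned}
$$
If $D_1\le D_0$, then (11) follows. Otherwise the denominator is at least $1+\theta$, and we use
$$
D_1-D_0=\theta^2-k(1-\theta)\le\varepsilon,\qquad
g(k+1)-g(k)=\frac{\theta\,g(k)}{k(k+1+\theta)}\le\frac{\theta\,\hat g(r_a)}{2+\theta}.
$$
The error term is then at most $\hat g(r_a)\,\varepsilon\theta/\big(4(1+\theta)(2+\theta)\big)$. Since $(1+\theta)(2+\theta)\ge6\theta$ on $(0,1]$, this proves (11).

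Now consider the polytope of edge vectors $\pi\geq0$ with
$$\sum_{f\ni b}\pi_f=1\quad(b\text{ light}),\qquad\lfloor r_a\rfloor\le\sum_{f\ni a}\pi_f\le\lfloor r_a\rfloor+1\quad(a\text{ heavy}).$$
It contains $p$. Its vertices are integral, because the incidence matrix of a bipartite graph is totally unimodular. The function $\sum_a\hat g(\sum_{f\ni a}\pi_f)$ is affine on it, so some vertex does at least as well as $p$.

That vertex selects node-disjoint stars centred at the heavy nodes, with $m_a$ edges at $a$. These stars are independent cliques in $H$. Every edge of $R$ has exactly one heavy end, so (10) and (11) give
$$\mathbf e^\top x=\sum_ay_a\le\Big(1+\frac\varepsilon{24}\Big)\sum_a\hat g(r_a)\le\rho\sum_ag(m_a).\qquad∎$$

### A.3 Proof of Theorem 3.3

Each listed graph $H$ has a positive solution of $(I+\delta A_H)x=\mathbf e$ with total $\operatorname{val}(H)$. For cliques and the pentagon it is constant. For $K_r\circ K_k$ it is $(1-\delta)/D$ on the chosen nodes and $(1+(r-2)\delta)/D$ elsewhere, where
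$$D=(1-\delta)(1+k\delta)+(r-1)\delta(1+(k-1)\delta)>0$$
is the denominator in $\operatorname{val}(K_r\circ K_k)$. By Lemma 2.1(c), the right side of (3) is at most $E^*$.

Conversely, let $H$ be a component of the support of an internally stable maximizer. It suffices to show that $H$ is listed, since positive definiteness makes the solution on $H$ unique.

The least eigenvalue of $P_6$ is $-2\cos\frac\pi7\le-t$, so $H$ has no induced $P_6$. An even tree has even diameter. By Theorem 3.1, $H$ is therefore a clique, a pentagon, or $L(R)$ for an even tree $R$ of diameter four.

In the last case $R$ has a centre $o$ with neighbours $a_1,\dots,a_r$, where $r\ge2$. By evenness, each $a_i$ carries $k_i\ge1$ leaves. Let $k_1$ be the smallest $k_i$, and put $\beta_i=\theta^2-k_is$.

The Schur complement of $M_t$ onto the edges $oa_i$ is
$$\mathbf e\mathbf e^\top+\operatorname{diag}\Big(\frac{\beta_i}{k_i+\theta}\Big).$$
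It is positive definite and $r\ge2$, so some $\beta_i$ is positive. Hence $\beta_1>0$.

Write $x_i$ for the scaled effort on $oa_i$, so that $0<x_i<y_o$. Equation (5) on the leaf edges gives $y_{a_i}=(k_i+\theta x_i)/(k_i+\theta)$. On the edge $oa_i$ it then gives
$$\beta_ix_i=\theta-(k_i+\theta)y_o,\qquad\text{equivalently}\qquad\beta_i(y_o-x_i)=\theta\big((k_i+1+\theta)y_o-1\big).$$
The second identity with $i=1$ shows that $(k_1+1+\theta)y_o>1$. If $k_j>k_1$ for some $j$, the first identity would give $\beta_j<0$ and the second $\beta_j>0$. So all $k_i$ equal a single $k$, and $H=K_r\circ K_k$.

Finally, $\theta\le2\cos\frac\pi7-1<0.81$, so $\beta_1>0$ gives $k<\theta^2/(1-\theta)<4$. ∎

### A.4 Proof of Proposition 3.4

Let $x$ be an equilibrium, without rescaling. Among the maximum independent sets of $G[\sigma(x)]$, choose $S$ with $x(S)$ largest. Split the other active nodes into $V_1$, those with exactly one neighbour in $S$, and $V_2$, those with at least two.

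For $i\in S$, its neighbours in $V_1$ form a clique together with $i$, since otherwise $i$ could be exchanged for two of them. Each of them plays at most $x_i$, by the choice of $S$. Hence $x(V_1)\le(\omega-1)x(S)$.

Put $\lambda=(1+(\omega-1)\delta)/\omega$. The last inequality says that $x(S)+\delta x(V_1)\ge\lambda\,x(S\cup V_1)$, and the hypothesis says that $2\delta\ge\lambda$. Summing the equilibrium equations over $S$ gives
$$\alpha\ge|S|\ge x(S)+\delta x(V_1)+2\delta x(V_2)\ge\lambda\,\mathbf e^\top x.$$
Equality for disjoint copies of $K_\omega$ follows from Lemma 2.1(c). ∎

### A.5 Proof of Theorem 4.1

We have $t=2\cos\psi$. For an admissible $P_m$, put
$$x_j=\frac1{t+2}\left(1-(-1)^j\,\frac{\sin\frac{(m+1-2j)\psi}2}{\sin\frac{(m+1)\psi}2}\right),\qquad0\le j\le m+1.$$
Then $x_0=x_{m+1}=0$, and $x_{j-1}+tx_j+x_{j+1}=1$ for $1\le j\le m$. For these $j$ we have $x_j>0$, because $(m+1)\psi<\pi$.

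Summing the equations gives $(t+2)\sum_jx_j=m+x_1+x_m$, and hence $t\sum_jx_j=\operatorname{val}(P_m)$. Together with the constant solutions on single nodes and cycles, Lemma 2.1(c) shows that the right side of (3) is at most $E^*$.

Conversely, take an internally stable maximizer. If the line graph of an even tree is triangle-free, the tree is a path with an even number $m$ of edges, and its line graph is $P_m$. Internal stability means $2\cos\frac\pi{m+1}<t$, that is, $(m+1)\psi<\pi$.

By Theorem 3.1, every component $H$ of the support is therefore of a listed kind. By uniqueness of the solution on $H$, its aggregate play is $\operatorname{val}(H)$. ∎

## References

1. A. Abiad, H. Kumar and S. Pragada. Localization of the Caro–Wei bound and its applications to bipartiteness. Preprint (cited from memory).
2. Y. Bramoullé and R. Kranton. Public goods in networks. *J. Econom. Theory* 135 (2007), 478–494.
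3. Y. Bramoullé, R. Kranton and M. D'Amours. Strategic interaction and networks. *Amer. Econom. Rev.* 104 (2014), 898–930.
4. W. G. Brown, P. Erdős and M. Simonovits. Algorithmic solution of extremal digraph problems. *Trans. Amer. Math. Soc.* 292 (1985), 421–449.
5. P. J. Cameron, J.-M. Goethals, J. J. Seidel and E. E. Shult. Line graphs, root systems, and elliptic geometry. *J. Algebra* 43 (1976), 305–327.
6. K. N. Chadha and A. A. Kulkarni. Aggregate play and welfare in strategic interactions on networks. arXiv:1906.07630.
7. K. N. Chadha and A. A. Kulkarni. On independent cliques and linear complementarity problems. arXiv:1811.09798.
8. J. H. Conway and N. J. A. Sloane. *Sphere Packings, Lattices and Groups*, 3rd ed. Springer, 1999.
9. M. Doob and D. Cvetković. On spectral characterizations and embeddings of graphs. *Linear Algebra Appl.* 27 (1979), 17–26.
10. S. Fajtlowicz. On the size of independent sets in graphs. *Congr. Numer.* 21 (1978), 269–274.
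11. R. R. Martin and A. W. N. Riasanovsky. On the edit distance function of the random graph. arXiv:2007.08409.
12. W. Misiak and M. Dziubiński. Convergence rates of random-order best-response dynamics in public good games on networks. arXiv:2602.15986.
13. P. Pandit and A. A. Kulkarni. Refinement of the equilibrium of public goods games over networks: efficiency and effort of specialized equilibria. arXiv:1607.02037.
14. A. Sidorenko. Boundedness of optimal matrices in extremal multigraph and digraph problems. *Combinatorica* 13 (1993), 109–120.
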